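\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\vl}{\underline{v}}
\newcommand{\vu}{\bar{v}}
\newcommand{\lal}{\underline{\lambda}}
\newcommand{\lau}{\bar{\lambda}}
\newcommand{\pil}{\underline{\pi}}
\newcommand{\piu}{\bar{\pi}}

\begin{document}

\title{A Short Convergence Proof for Decentralized Voltage Control with Bounded Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local reactive power control aims to keep the voltages of a distribution network within limits without communication. Qu, Li and Dahleh proved that two such controllers converge on a linearized radial network with a fixed operating condition and unlimited reactive power, provided that the delays and the gaps between updates are bounded and the stepsize is below an explicit threshold. In this paper we prove both theorems by one short argument. We read an acceptable voltage profile off the latest update of each bus and restart the usual energy estimate at that profile. This bounds the sum of all future squared steps by a multiple of the sum of the last few, so the steps decay geometrically. No compactness argument or error-bound theorem is needed. The proof covers every stepsize allowed by the original theorems, replaces the Frobenius norm in their thresholds by the spectral norm, and gives a geometric rate.
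\end{abstract}

\section{Introduction}

The voltage at each bus of a distribution feeder has to stay within a prescribed range while loads and renewable generation vary. Inverters can correct the voltage by injecting or absorbing reactive power. Since feeders often have little communication equipment, each inverter should act on its own measurements and by its own clock, and it should tolerate delays.

Qu, Li and Dahleh \cite{QLD} studied two controllers of this kind on the linearized model of a radial network, with a fixed operating condition and no limit on reactive power. Algorithm~1 integrates the local violation of the voltage limits. Algorithm~2 keeps two multipliers at each bus and also minimizes a quadratic cost. Their main results, Theorems~3 and~7 of \cite{QLD}, say that both algorithms converge under bounded delays and bounded gaps between updates, for explicit ranges of the stepsize.

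Each of the original proofs has two stages. First, an energy estimate shows that the squared steps of the algorithm are summable. That alone does not make the iterates converge, so a second stage follows. For Algorithm~1, it separates the buses whose range is a single point from the others and inverts a block matrix. For Algorithm~2, it shows that a level set is compact, passes to the limit in the delayed updates along subsequences, and proves that only one accumulation point is possible.

In this paper we show that the energy estimate can do the work of the second stage as well. The estimate may be started at any time $s$ and centered at any acceptable voltage profile $w$. We take $w_i$ to be the voltage at which bus $i$ was aiming in its latest update. The energy at time $s$ is then controlled by the last few steps, and the step lengths $\delta(t)$ satisfy
\begin{equation}\label{eq:tail}
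\sum_{t>s}\delta(t)^2\le C\sum_{s-K<t\le s}\delta(t)^2
\end{equation}
for all large $s$, with $C$ and $K$ fixed. Hence the steps decay geometrically and the iterates converge. The same two lemmas serve both algorithms. The resulting Theorems~\ref{thm:1} and~\ref{thm:2} contain Theorems~3 and~7 of \cite{QLD}, and also its Theorem~6 on synchronous updates.

\subsection{Related Work}

The energy estimate for delayed gradient steps is classical; see Bertsekas and Tsitsiklis \cite[Sec.~7.5]{BT} and Low and Lapsley \cite{LL}. Our Lemma~\ref{lem:energy} is a form of it, and its quadratic function is the Lyapunov function of \cite{QLD} with the center left free. Our one-step inequalities for the two controllers are likewise variants of Lemmas~5 and~9 of \cite{QLD}. Among later papers, \cite{LSZ} treats asynchronous local voltage control without measurement delay, and \cite{MQL} treats a controller with delayed communication between neighbors. The closest general result for Algorithm~2 is that of Bianchi, Ananduta and Grammatico \cite{BAG} on asynchronous dual ascent. It has a different stepsize condition, and its proof again has two stages, the second using coercivity of the negative dual function and a limit in the projected updates.

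Geometric rates for partially asynchronous gradient projection with a sufficiently small stepsize go back to Tseng \cite{Tseng}; see also \cite{CFSK}. These results rest on a local error bound, which is a separate theorem or hypothesis. Here the explicit choice of $w$ takes its place. Comparing an iterate with a nearby feasible point is familiar from Agmon's relaxation method \cite{Agmon}. The passage from \eqref{eq:tail} to geometric decay is Widman's hole-filling trick \cite{Widman}, and similar recursions for tail sums are used in optimization \cite{AB}. Our contribution is the choice of $w$ and the resulting direct derivation of \eqref{eq:tail} for both controllers. The proofs below do not rely on any of these results.

Section~\ref{sec:model} describes the model. Section~\ref{sec:alg1} proves the two lemmas and applies them to Algorithm~1, Section~\ref{sec:alg2} applies them to Algorithm~2, and Section~\ref{sec:conclusion} concludes.

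\section{Preliminaries: Network Model and Timing}\label{sec:model}

\subsection{Linearized branch flow model}

The network is a tree with substation $0$ and buses $1,\dots,n$. Each line $e$ has reactance $x_e>0$, and $\mathcal P_i$ is the set of lines between the substation and bus $i$. In the linearized branch flow model \cite{BW,QLD}, the squared voltage magnitudes $v\in\mathbb R^n$ respond to the controlled reactive injections $q\in\mathbb R^n$ by
\begin{equation}\label{eq:plant}
v(t+1)=Xq(t)+v^{par},\qquad X_{ij}=2\sum_{e\in\mathcal P_i\cap\mathcal P_j}x_e .
\end{equation}
The operating condition $v^{par}\in\mathbb R^n$ is fixed but arbitrary. The goal is to bring $v(t)$ into a box $[\vl,\vu]$, where $\vl_i\le\vu_i$ and equality is allowed.

The matrix $X$ is symmetric with nonnegative entries. It is positive definite, because
\[
q^TXq=2\sum_e x_e\Big(\sum_{i:\,e\in\mathcal P_i}q_i\Big)^2,
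\]
and if all the inner sums vanish then $q=0$ by induction from the leaves. We write $\sigma=\sigma_{\max}(X)$ for its largest eigenvalue, so that $\sigma\le\|X\|_F$. The norm $\|\cdot\|$ is Euclidean, $\|a\|_{X^{-1}}^2=a^TX^{-1}a$, and $[a]^+=\max(a,0)$.

\subsection{Update times and delays}

Bus $i$ updates at the times in an infinite set $T_i\subseteq\{1,2,\dots\}$ and holds all its variables at other times. At $t\in T_i$ it receives the measurement
\[
y_i(t)=v_i(t-\tau_i(t)).
\]
We use the same notation for $t\notin T_i$, with $\tau_i(t)=0$. Algorithm~2 also has an actuation delay $\tau_i'(t)$. The timing assumption is that of \cite{QLD}.

\begin{assumption}\label{as:timing}
There are integers $T_a\ge1$ and $T_d\ge0$ such that consecutive elements of each $T_i$ are at most $T_a$ apart and all delays lie in $\{0,\dots,T_d\}$.
\end{assumption}

The initial data are arbitrary. We consider only times so large that all the quantities involved postdate the first update of every bus. Given such a time $s$, let $s_i$ be the last element of $T_i$ not exceeding $s$. Then $s-T_a<s_i\le s$.

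\section{Convergence to the Acceptable Voltage Range}\label{sec:alg1}

\subsection{Algorithm 1}

Fix a stepsize $\epsilon>0$. At $t\in T_i$, bus $i$ sets
\begin{equation}\label{eq:alg1}
q_i(t)=q_i(t-1)-\epsilon\,d_i(y_i(t)),\qquad d_i(a)=[a-\vu_i]^+-[\vl_i-a]^+ .
\end{equation}

\begin{theorem}\label{thm:1}
Consider Algorithm~1 on the model \eqref{eq:plant}. Suppose that Assumption~\ref{as:timing} holds and
\[
0<\epsilon<\frac{2}{\sigma(2T_d+1)} .
\]
Then $q(t)$ converges, $v(t)$ converges to some $v^*\in[\vl,\vu]$, and $d(v(t))\to0$. The errors are $O(\rho^t)$, where $\rho<1$ depends only on $X$, $\epsilon$, $T_a$ and $T_d$.
\end{theorem}

Theorem~3 of \cite{QLD} assumes $\epsilon<2/(\sigma+2\|X\|_FT_d)$, which implies our condition. Here and below, the constant in $O(\rho^t)$ may depend on the trajectory.

\subsection{Proof of convergence}

We first bound what the network can feed back to the controllers, and then show that restarting this bound gives \eqref{eq:tail}. So that both lemmas apply to Algorithm~2, we state them for a general sequence $z(t)\in\mathbb R^n$ of commanded injections. Put
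\[
\alpha(t)=z(t)-z(t-1),\qquad \hat v(t)=Xz(t)+v^{par}.
\]
The lemmas assume that the measurements see the commands with a lag of at most some integer $H\ge0$. That is, for all large $t$,
\begin{equation}\label{eq:lag}
y_i(t)=v_i^{par}+\sum_jX_{ij}\,z_j\big(t-1-h_{ij}(t)\big),\qquad h_{ij}(t)\in\{0,\dots,H\}.
\end{equation}
For Algorithm~1 this holds with $z=q$ and $H=T_d$.

\begin{lemma}\label{lem:energy}
Assume \eqref{eq:lag}. For all large $s$, all $N>s$ and all $w\in\mathbb R^n$,
\[
\sum_{t=s+1}^N\alpha(t)^T(w-y(t))\le\tfrac12\|w-\hat v(s)\|_{X^{-1}}^2+\sigma\big(H+\tfrac12\big)\sum_{t=s+1-H}^N\|\alpha(t)\|^2 .
\]
\end{lemma}

\begin{proof}
Let $V(t)=\frac12\|w-\hat v(t)\|_{X^{-1}}^2$. We have $\hat v(t)-\hat v(t-1)=X\alpha(t)$, and \eqref{eq:lag} gives the entrywise bound $|\hat v(t-1)-y(t)|\le X\sum_{k=1}^H|\alpha(t-k)|$. Therefore
\begin{align*}
\alpha(t)^T(w-y(t))
&=V(t-1)-V(t)+\tfrac12\alpha(t)^TX\alpha(t)+\alpha(t)^T\big(\hat v(t-1)-y(t)\big)\\
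&\le V(t-1)-V(t)+\tfrac{\sigma}{2}\|\alpha(t)\|^2+\sigma\sum_{k=1}^H\|\alpha(t)\|\,\|\alpha(t-k)\| .
\end{align*}
Sum over $t$, use $V(N)\ge0$, and apply the Cauchy--Schwarz inequality for each $k$.
\end{proof}

\begin{lemma}\label{lem:restart}
Assume \eqref{eq:lag} and Assumption~\ref{as:timing}. Let $\delta(t)\ge0$ and $\kappa>0$ satisfy $\|\alpha(t)\|^2\le\kappa\,\delta(t)^2$ and $\beta:=\epsilon\kappa\sigma(H+\frac12)<1$. Suppose that for every large $s$ there is $w(s)\in[\vl,\vu]$ such that
\begin{align}
|w_i(s)-y_i(s_i)|&\le\delta(s_i)/\epsilon &&\text{for all } i,\label{eq:near}\\
\sum_{t=s+1}^N\delta(t)^2&\le\epsilon\sum_{t=s+1}^N\alpha(t)^T(w(s)-y(t)) &&\text{for all } N>s.\label{eq:push}
\end{align}
Then $\delta(t)=O(\rho^t)$, where $\rho<1$ depends only on $X,\epsilon,\kappa,H,T_a$. Moreover, $\hat v(s)$ and $w(s)$ have a common limit $v^*\in[\vl,\vu]$.
\end{lemma}

\begin{proof}
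Let $K=T_a+H$ and $W(s)=\sum_{s-K<t\le s}\delta(t)^2$. By \eqref{eq:lag}, $\hat v_i(s)-y_i(s_i)$ is a sum of terms $X_{ij}\alpha_j(t)$ over distinct pairs $(j,t)$ with $s-K<t\le s$. Together with \eqref{eq:near}, this gives
\begin{equation}\label{eq:close}
|w_i(s)-\hat v_i(s)|\le\Big(\frac1\epsilon+K\sqrt\kappa\sum_jX_{ij}\Big)\sqrt{W(s)} .
\end{equation}
By \eqref{eq:push} and Lemma~\ref{lem:energy},
\[
(1-\beta)\sum_{t=s+1}^N\delta(t)^2\le\frac\epsilon2\|w(s)-\hat v(s)\|_{X^{-1}}^2+\beta W(s).
\]
Let $N\to\infty$ and use \eqref{eq:close}. The tail $E(s)=\sum_{t>s}\delta(t)^2$ is finite and satisfies
\[
E(s)\le C\,W(s)=C\big(E(s-K)-E(s)\big),
\]
with $C$ depending only on $X,\epsilon,\kappa,H,T_a$. Thus $E(s)\le\frac{C}{1+C}E(s-K)$ for all large $s$, and $\delta(t)=O(\rho^t)$ with $\rho^{2K}=C/(1+C)$. In particular $\sum_t\|\alpha(t)\|<\infty$, so $\hat v(s)$ converges. By \eqref{eq:close}, $w(s)$ has the same limit, which therefore lies in the box.
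\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Take $z=q$, $H=T_d$, $\delta=\|\alpha\|$ and $\kappa=1$. The stepsize condition says that $\beta<1$. For $t\in T_i$, the number
\[
c_i(t)=y_i(t)+\alpha_i(t)/\epsilon=y_i(t)-d_i(y_i(t))
\]
is the measurement clipped to $[\vl_i,\vu_i]$. It equals $\vl_i$ if $\alpha_i(t)>0$ and $\vu_i$ if $\alpha_i(t)<0$. Hence $\alpha_i(t)(w_i-c_i(t))\ge0$ for every $w\in[\vl,\vu]$, that is,
\[
\alpha_i(t)^2\le\epsilon\,\alpha_i(t)\big(w_i-y_i(t)\big).
\]
This also holds for $t\notin T_i$, where $\alpha_i(t)=0$. So every point of the box satisfies \eqref{eq:push}, and the point $w_i(s)=c_i(s_i)$ satisfies \eqref{eq:near} as well. By Lemma~\ref{lem:restart}, $q(t)$ and $v(t+1)=\hat v(t)$ converge with errors $O(\rho^t)$, the latter to some $v^*\in[\vl,\vu]$. Finally, $|d_i(v_i(t))|\le|v_i(t)-v_i^*|$.
\end{proof}

\section{Convergence to an Optimal Feasible Point}\label{sec:alg2}

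\subsection{Algorithm 2}

Each bus now keeps two multipliers, collected in $\lambda=(\lau,\lal)\in\mathbb R^{2n}$. At $t\in T_i$, bus $i$ sets
\begin{equation}\label{eq:alg2}
\begin{aligned}
\lau_i(t)&=\big[\lau_i(t-1)+\epsilon(y_i(t)-\vu_i)\big]^+,\\
\lal_i(t)&=\big[\lal_i(t-1)+\epsilon(\vl_i-y_i(t))\big]^+,\\
q_i(t)&=\lal_i(t-\tau_i'(t))-\lau_i(t-\tau_i'(t)).
\end{aligned}
\end{equation}
The algorithm is designed to solve the problem
\begin{equation}\label{eq:primal}
\min_q\ \tfrac12q^TXq\qquad\text{subject to}\qquad Xq+v^{par}\in[\vl,\vu]
\end{equation}
and its dual
\begin{equation}\label{eq:dual}
\max_{\lambda\ge0}\ D(\lambda)=-\tfrac12(\lal-\lau)^TX(\lal-\lau)+\lau^T(v^{par}-\vu)+\lal^T(\vl-v^{par}).
\end{equation}

\begin{theorem}\label{thm:2}
Consider Algorithm~2 on the model \eqref{eq:plant}. Suppose that Assumption~\ref{as:timing} holds and
\[
0<\epsilon<\frac{1}{\sigma(4T_d+2T_a-1)} .
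\]
Then $q(t)$ converges to the unique solution $q^*$ of \eqref{eq:primal}, $v(t)$ converges to $v^*=Xq^*+v^{par}\in[\vl,\vu]$, and $\lambda(t)$ converges to a solution of \eqref{eq:dual}. The dual solution is unique if $\vl_i<\vu_i$ for all $i$. The errors are $O(\rho^t)$, where $\rho<1$ depends only on $X$, $\epsilon$, $T_a$ and $T_d$.
\end{theorem}

Theorem~7 of \cite{QLD} assumes $\epsilon<1/(\sigma+2\|X\|_F(2T_d+T_a))$, which implies our condition. For $T_a=1$ and $T_d=0$ our condition is $\epsilon<1/\sigma$, that of Theorem~6 of \cite{QLD}. The proviso on dual uniqueness is implicit in \cite{QLD} and cannot be dropped: if $\vl_i=\vu_i$, raising both multipliers of bus $i$ by the same amount leaves $D$ unchanged.

\subsection{Proof of convergence}

The multipliers contribute a second term to the energy, namely
\[
S(\lambda,w)=\lau^T(\vu-w)+\lal^T(w-\vl),
\]
which is nonnegative for $\lambda\ge0$ and $w\in[\vl,\vu]$. We will choose $w(s)$ so that this term vanishes at time $s$. That choice gives both convergence and optimality.

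\begin{proof}[Proof of Theorem~\ref{thm:2}]
Let $z=\lal-\lau$ and $\pi(t)=(\piu(t),\pil(t))=\lambda(t)-\lambda(t-1)$. The injection $q_j(t)$ is a value of $z_j$ that is at most $T_a-1+T_d$ steps old. Adding the measurement delay, we get \eqref{eq:lag} with $H=2T_d+T_a-1$. Since $\alpha=\pil-\piu$, we may take $\delta=\|\pi\|$ and $\kappa=2$. The stepsize condition again says that $\beta<1$.

\emph{The energy estimate.} The multipliers are nonnegative after their first update. From then on, $\piu_i(t)$ lies between $0$ and $\epsilon(y_i(t)-\vu_i)$, and $\pil_i(t)$ lies between $0$ and $\epsilon(\vl_i-y_i(t))$. Hence, for $w\in[\vl,\vu]$,
\begin{align*}
\|\pi(t)\|^2/\epsilon&\le\piu(t)^T(y(t)-\vu)+\pil(t)^T(\vl-y(t))\\
&=\alpha(t)^T(w-y(t))+S(\lambda(t-1),w)-S(\lambda(t),w).
\end{align*}
Summing and using $S(\lambda(N),w)\ge0$, we obtain
\begin{equation}\label{eq:storage}
\sum_{t=s+1}^N\|\pi(t)\|^2\le\epsilon\,S(\lambda(s),w)+\epsilon\sum_{t=s+1}^N\alpha(t)^T(w-y(t)).
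\end{equation}
For fixed $s$ and $w$, Lemma~\ref{lem:energy} bounds the right side by a constant plus $\beta$ times the left side. So $\pi(t)\to0$.

\emph{The choice of $w(s)$.} If an update leaves both multipliers of bus $i$ positive, then neither was truncated, so $\piu_i+\pil_i=-\epsilon(\vu_i-\vl_i)$. At large times this is possible only if $\vl_i=\vu_i$. For large $s$ we may therefore define
\[
w_i(s)=\begin{cases}
\vu_i&\text{if }\lau_i(s)>0,\\
\vl_i&\text{if }\lal_i(s)>0,\\
y_i(s_i)&\text{if }\lau_i(s)=\lal_i(s)=0.
\end{cases}
\]
These multipliers were computed by \eqref{eq:alg2} at time $s_i$. In the first two cases the positive multiplier was not truncated, so $\epsilon|w_i(s)-y_i(s_i)|$ equals $|\piu_i(s_i)|$ or $|\pil_i(s_i)|$, respectively. In the third case \eqref{eq:alg2} forces $\vl_i\le y_i(s_i)\le\vu_i$. Thus $w(s)$ lies in the box and satisfies \eqref{eq:near}. By construction $S(\lambda(s),w(s))=0$, so \eqref{eq:storage} gives \eqref{eq:push}.

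By Lemma~\ref{lem:restart}, $\|\pi(t)\|=O(\rho^t)$. Hence $\lambda(t)$ converges to some $\lambda^*\ge0$, both $z(t)$ and its delayed copy $q(t)$ converge to $q^*=\lal^*-\lau^*$, and $v(t)$ converges to $v^*=Xq^*+v^{par}$, all with errors $O(\rho^t)$. The lemma also gives $w(s)\to v^*\in[\vl,\vu]$, so $S(\lambda^*,v^*)=0$.

\emph{Optimality.} Let $q$ be feasible, let $\lambda\ge0$, and write $z=\lal-\lau$. Expanding the square shows that
\[
\tfrac12q^TXq-D(\lambda)=\tfrac12(q-z)^TX(q-z)+S(\lambda,Xq+v^{par})\ge0 .
\]
This gap is zero at $(q^*,\lambda^*)$, so both points are optimal, and the gap is zero at every optimal pair. Pairing an optimal $q$ with $\lambda^*$ gives $q=q^*$. Pairing an optimal $\lambda$ with $q^*$ gives $\lal-\lau=q^*$ and $S(\lambda,v^*)=0$. If $\vl_i<\vu_i$, the last equation makes one multiplier of bus $i$ zero, so $\lal_i=[q_i^*]^+$ and $\lau_i=[-q_i^*]^+$.
\end{proof}

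\section{Conclusion}\label{sec:conclusion}

We have proved the convergence theorems of \cite{QLD} by restarting one energy estimate at a voltage profile read from the latest local updates. The argument is the same for both controllers and gives a geometric rate that does not depend on the operating condition or the voltage limits. We have not tried to optimize that rate. Like \cite{QLD}, we use the linearized model and assume unlimited reactive power. It would be useful to know whether a similar choice of reference profile works for the nonlinear power flow equations.

\begin{thebibliography}{99}

\bibitem{QLD} G.~Qu, N.~Li, and M.~Dahleh, ``Real-time decentralized and robust voltage control in distribution networks,'' arXiv:1606.08101, 2016.

\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.

\bibitem{LL} S.~H. Low and D.~E. Lapsley, ``Optimization flow control, I: Basic algorithm and convergence,'' \emph{IEEE/ACM Trans. Networking}, vol.~7, pp.~861--874, 1999.

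\bibitem{LSZ} H.~J. Liu, W.~Shi, and H.~Zhu, ``Decentralized dynamic optimization for power network voltage control,'' arXiv:1607.06890, 2016.

\bibitem{MQL} S.~Magn\'usson, G.~Qu, and N.~Li, ``Distributed optimal voltage control with asynchronous and delayed communication,'' arXiv:1903.01065, 2019.

\bibitem{BAG} M.~Bianchi, W.~Ananduta, and S.~Grammatico, ``The distributed dual ascent algorithm is robust to asynchrony,'' arXiv:2105.01372, 2021.

\bibitem{Tseng} P.~Tseng, ``On the rate of convergence of a partially asynchronous gradient projection algorithm,'' \emph{SIAM J. Optim.}, vol.~1, pp.~603--619, 1991.

\bibitem{CFSK} L.~Cannelli, F.~Facchinei, G.~Scutari, and V.~Kungurtsev, ``Asynchronous optimization over graphs: Linear convergence under error bound conditions,'' \emph{IEEE Trans. Automat. Control}, vol.~66, pp.~4604--4619, 2021.

\bibitem{Agmon} S.~Agmon, ``The relaxation method for linear inequalities,'' \emph{Canad. J. Math.}, vol.~6, pp.~382--392, 1954.

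\bibitem{Widman} K.-O. Widman, ``H\"older continuity of solutions of elliptic systems,'' \emph{Manuscripta Math.}, vol.~5, pp.~299--308, 1971.

\bibitem{AB} H.~Attouch and J.~Bolte, ``On the convergence of the proximal algorithm for nonsmooth functions involving analytic features,'' \emph{Math. Program.}, vol.~116, pp.~5--16, 2009.

\bibitem{BW} M.~E. Baran and F.~F. Wu, ``Network reconfiguration in distribution systems for loss reduction and load balancing,'' \emph{IEEE Trans. Power Delivery}, vol.~4, pp.~1401--1407, 1989.

\end{thebibliography}
\end{document}
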